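# Tight Query Bounds for Minimizing Peakless Functions on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many function evaluations are needed to minimize a peakless function on a known graph with $n$ nodes and maximum degree $\Delta$. Sandrock, Lüderssen, Thiessen, and Gärtner proved an upper bound of $4\Delta\log n$ and left a gap of order $\log\Delta$ to their lower bound. We close this gap. As $\Delta\to\infty$, a deterministic algorithm needs only $(1+o(1))\Delta\log_\Delta n$ queries, and a zero-error randomized algorithm needs only $(\frac12+o(1))\Delta\log_\Delta n+\frac\Delta2$ queries in expectation. Both leading constants are optimal in the worst case when also $\log_\Delta n\to\infty$. The earlier bound rests on graph search with edge queries. We prove that this problem is harder: for large $\Delta$ and $n\ge\Delta^4$, deterministic search with adversarial ties can require $\Omega(\Delta\log n)$ queries.

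**Keywords:** Graph function optimization · Graph convexity · Graph search.

## 1 Introduction

We consider the task of minimizing a function on the nodes of a known graph when each evaluation is expensive. A natural convexity assumption in this setting is that the function is *peakless* in the sense of Chepoi [2]: along a shortest path, it first decreases, then stays constant, and then increases, where each part may be empty.

Sandrock et al. [10] showed that $4\Delta\log n$ queries suffice for such functions, and that $\Omega(\Delta\log_\Delta n)$ queries are necessary on some trees. To our knowledge, these are the best previous bounds. Their algorithm compares the values at the two ends of an edge and thereby simulates a graph search algorithm [4]. They asked about the remaining gap and, in particular, whether graph search on general graphs is as cheap as on trees.

We show that it is not, but that the gap for peakless functions can still be closed. The reason is that the neighbor of smallest value lies on a shortest path to the minimizer. Identifying this neighbor can shrink the search space by a factor close to $\Delta$. We prove the following results.

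1. Peakless functions can be minimized deterministically with $2(\Delta+1)\log_{\Delta+1}n$ queries, which improves on [10] for every $\Delta\ge2$. As $\Delta\to\infty$, already $(1+o(1))\Delta\log_\Delta n$ queries suffice (Theorem 1).
2. A zero-error randomized algorithm needs $(\frac12+o(1))\Delta\log_\Delta n+\frac\Delta2$ queries in expectation (Theorem 2).
3. The constants $1$ and $\frac12$ are optimal in the worst case when $\Delta$ and $\log_\Delta n$ both tend to infinity (Theorem 3).
4. For large $\Delta$ and $n\ge\Delta^4$, deterministic graph search with edge queries and adversarial ties can require $\Omega(\Delta\log n)$ queries (Theorem 4).

Both algorithms work on all connected graphs, run in polynomial time, and only compare function values.

## 2 Preliminaries

Let $G=(V,E)$ be a finite, connected, undirected graph with $n$ nodes and degrees at most $\Delta$, where $\Delta\ge2$. We write $x\sim y$ for adjacency, $d$ for distance, and $N(v)$ and $N[v]$ for the open and closed neighborhood of $v$. For $x\sim y$, let
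$$W(x,y)=\{s\in V: d(y,s)<d(x,s)\}.$$
A *query* reveals one value of an unknown function $f:V\to\mathbb R$. Values are stored, so no node is paid for twice. We denote by $Q(G)$ the least number of queries with which a deterministic algorithm finds a minimizer of every peakless function on $G$. A randomized algorithm is *zero-error* if its output is always a minimizer. In upper bounds, $o(1)$ depends only on $\Delta$ and vanishes as $\Delta\to\infty$.

The function $f$ is *peakless* if every shortest path $(x,v,y)$ satisfies $f(v)<\max(f(x),f(y))$ or $f(x)=f(v)=f(y)$. We use the following equivalent form.

**(P)** If $x\ne y$ are neighbors of $v$ with $f(x)<f(v)$ and $f(y)\le f(v)$, then $x\sim y$.

This condition is inherited by induced subgraphs. A walk $(w_0,\dots,w_m)$ is *locally-shortest* if $d(w_{i-1},w_{i+1})=2$ for $0<i<m$. Applying (P) at its inner nodes gives:

**(M)** On a locally-shortest walk, all steps after a strict increase of $f$ are strict increases, and all steps before a strict decrease are strict decreases.

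In particular, $f$ strictly decreases along any shortest path from a node to a nearest minimizer.

A set $X\subseteq V$ is *totally convex* if no locally-shortest walk with both ends in $X$ leaves $X$. The two ends may coincide. Intersections of totally convex sets are totally convex. We use two known facts:

- A non-empty set is totally convex if and only if it equals $\{v:g(v)\le\alpha\}$ for a peakless $g$ and some $\alpha\in\mathbb R$ (Chepoi [2]).
- A *chordal* graph, that is, one without induced cycles of length at least four, has a perfect elimination ordering (Fulkerson and Gross [6]). In our terms, it admits an injective function satisfying (P).

In *graph search with edge queries*, an algorithm must identify a hidden target node. It queries edges, and an oracle returns an endpoint nearest to the target. If the endpoints are equally far from the target, the oracle may return either.

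## 3 Optimizing Peakless Functions

We first reduce the problem to injective functions on chordal graphs. We then prove the deterministic and randomized bounds, and finally compare them with graph search.

### 3.1 Reduction to Chordal Graphs

Let the *core* $U$ of $G$ be the set of nodes that are the unique minimizer of some peakless function. Equivalently, $v\in U$ if $\{v\}$ is totally convex. Sandrock et al. [10] showed that $U=V$ exactly when $G$ is chordal. We show that, on any graph, only the core needs to be searched.

**Lemma 1.** *Let $g$ be peakless, let $X=\{v:g(v)\le\alpha\}$ be non-empty, and let $h$ be peakless on $G[X]$. The function that equals $\alpha-e^{-h}$ on $X$ and $g$ elsewhere is peakless on $G$.*

*Proof.* A node outside $X$ compares with each of its neighbors as it does under $g$. A node in $X$ has a smaller value than its neighbors outside $X$, and compares with the others as it does under $h$. Thus (P) holds at every node. ∎

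**Lemma 2.** *If $U=\emptyset$, then some node minimizes all peakless functions on $G$. Otherwise, $U$ is totally convex, $G[U]$ is connected and chordal, and $U$ contains a minimizer of every peakless function.*

*Proof.* Every function on a clique is peakless. Hence, by Lemma 1, every totally convex clique is contained in $U$.

Suppose that $U=\emptyset$, and let $X$ be an inclusion-minimal non-empty totally convex set. Then $G[X]$ is connected and not a clique. Any peakless $f$ is constant on $X$, since otherwise intersecting $X$ with a sublevel set would contradict minimality. If this constant is not the minimum of $f$, then a node $x\in X$ has a neighbor $y\notin X$ with $f(y)<f(x)$. By (P), all neighbors of $x$ in $X$ are adjacent to $y$. Repeating this argument, all of $X$ is adjacent to $y$. So $y$ lies on a shortest path between two non-adjacent nodes of $X$, a contradiction. Thus every node of $X$ minimizes every peakless function.

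Now let $b\in U$, and let $g$ be peakless with unique minimizer $b$. The function $g$ strictly increases along each edge leaving $N[b]$, by (P) at the endpoint in $N(b)$. By (M), a locally-shortest walk that leaves $N[b]$ cannot re-enter it. So $N[b]$ is totally convex.

*Claim.* If $b\in U$, $y\sim b$, and $f(y)<f(b)$ for some peakless $f$, then $y\in U$.

Indeed, $\{x\in N[b]:f(x)\le f(y)\}$ is totally convex, and it is a clique by (P).

Applying the claim along a shortest path from $b$ to a nearest minimizer of $f$ shows that this minimizer is in $U$. Next, take a locally-shortest walk from $b$ to some $b'\in U$. By (M), $g$ strictly increases along it. Applying the claim backwards from $b'$ shows that the walk stays in $U$. Hence $U$ is totally convex and $G[U]$ is connected. Finally, an induced cycle of length at least four through $b$ would contradict the total convexity of $\{b\}$. ∎

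The smallest totally convex set containing a given node can be computed in polynomial time. One repeatedly adds all nodes on locally-shortest walks between current nodes, which is a reachability problem on oriented edges. This yields $U$, or the set $X$ above, without queries.

If $U\neq\emptyset$, we restrict $f$ to $G[U]$ and break ties by a fixed injective peakless function $\pi$ on $G[U]$. The lexicographic order by $(f,\pi)$ satisfies (P). To see this, take two neighbors that precede $v$. If one of them has a smaller $f$-value than $v$, use (P) for $f$. Otherwise, use (P) for $\pi$.

For the upper bounds, we may therefore assume the following.

**(A)** The function $f$ is injective, and every node of $G$ is the minimizer of some injective peakless function.

We write $t$ for the minimizer of $f$, and $q^+$ for the minimizer of $f$ on $N[q]$.

### 3.2 Deterministic Query Complexity

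**Theorem 1.** *Let $\lambda=\Delta+1$. A deterministic polynomial-time algorithm minimizes every peakless function on $G$ with at most*
$$\min\left\{2\lambda\log_\lambda n,\ \frac{\lambda\ln n}{\ln\lambda-\ln(2\ln\lambda)}\right\}$$
*queries. In particular, $(1+o(1))\Delta\log_\Delta n$ queries suffice.*

The main ingredient is that steepest descent follows a shortest path.

**Lemma 3.** *Under (A), the following hold.*

*(a) If $t\in W(x,y)$, then $f(y)<f(x)$.*

*(b) If $(q,x,w)$ is a shortest path and $f(w)<f(x)$, then $(q,q^+,w)$ is a shortest path.*

*(c) If $q\ne t$, then $q^+\ne q$ and $t\in W(q,q^+)$.*

*Proof.* Part (a) holds because $f$ strictly decreases along shortest paths to $t$.

For (b), (M) gives $f(q^+)\le f(x)<f(q)$. We may assume $q^+\ne x$. Then (P) at $q$ gives $q^+\sim x$. Now $q^+$ and $w$ are distinct neighbors of $x$ with smaller values, so (P) at $x$ gives $q^+\sim w$.

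For (c), if $d(q,t)=1$, then $q^+=t$. Otherwise, apply (b) to the first three nodes of a shortest path from $q$ to $t$. ∎

Call a node $q$ *$M$-light for $C\subseteq V$* if $|C\cap W(q,y)|\le M$ for all $y\in N(q)$. Every node other than $q$ lies in some $W(q,y)$, so lightness forces $M\ge1$ whenever $|C|\ge2$.

*Proof of Theorem 1.* Fix a real $k>1$. We maintain a set $C$ of candidates containing $t$, starting with $C=V$. While $|C|\ge2$, we choose, as in [5], a *median* $q$, that is, a node minimizing $\sum_{s\in C}d(q,s)$. Comparing this sum at $q$ and at a neighbor $y$ gives
$$|C\cap W(y,q)|\ge|C\cap W(q,y)|.\tag{1}$$
There are two kinds of rounds.

*Comparison round.* Suppose that $|C\cap W(q,y)|>|C|/k$ for some $y\in N(q)$. Query $q$ and $y$. Remove $W(q,y)$ from $C$ if $f(y)>f(q)$, and remove $W(y,q)$ otherwise. By Lemma 3(a), $t$ remains. By (1), more than $|C|/k$ candidates are removed in either case. So two queries reduce $\ln|C|$ by at least $1/k$.

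*Neighborhood round.* Otherwise, $q$ is $|C|/k$-light for $C$. Find $q^+$ with at most $\lambda$ queries. Replace $C$ by $\{q\}$ if $q^+=q$, and by $C\cap W(q,q^+)$ otherwise. By Lemma 3(c), $t$ remains. The new set has size at most $|C|/k$, so $\ln|C|$ drops by at least $\ln k$.

The total number of queries is therefore at most
$$\max\{2k,\ \lambda/\ln k\}\cdot\ln n.$$
For every $\lambda\ge2$, both $k=\sqrt\lambda$ and $k=\lambda/(2\ln\lambda)$ satisfy $k>1$ and $2k\ln k\le\lambda$. These two choices give the two bounds. ∎

The degree enters only through the cost of finding $q^+$. This gives bounds for each individual graph.

**Corollary 1.** *Suppose that $|U|\ge2$, and let $\lambda=\max_{q\in U}Q(G[N[q]\cap U])$. Then $2\le\lambda\le\Delta+1$ and*
$$\lambda\le Q(G)\le2\lambda\log_\lambda|U|.$$

*Proof.* Each graph $G[N[q]\cap U]$ has at most $\Delta+1$ nodes and admits two peakless functions with different unique minimizers. Adding a constant makes them agree at the first queried node, so $\lambda\ge2$.

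The set $N[q]\cap U$ is totally convex by Lemma 2 and its proof. Lemma 1 thus turns an algorithm for $G$ into one for $G[N[q]\cap U]$ with no additional queries.

For the upper bound, run the algorithm of Theorem 1 on $G[U]$ and find $q^+$ with an optimal algorithm. If that algorithm needs numerical values, give it reals chosen one at a time to respect the tie-broken order. ∎

### 3.3 Randomized Query Complexity

**Theorem 2.** *A zero-error polynomial-time algorithm minimizes every peakless function on $G$ with at most $(\frac12+o(1))\Delta\log_\Delta n+\frac\Delta2$ queries in expectation.*

On a tree, one can query the neighbors of $q$ in random order and stop at the first smaller value. In general, several neighbors can improve on $q$, and we may not recognize $q^+$ when we see it. We will arrange that the neighbors scanned after $q^+$ lie in the next neighborhood to be scanned. Two rounds then share their cost.

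We need two lemmas. Both assume (A) and concern a fixed node $q$, with $u=q^+$.

**Lemma 4.** *Let $(q=z_0,\dots,z_\ell)$ be a path along which $f$ strictly decreases and whose nodes are within distance $2$ of $q$. Then $u\in N[z_\ell]$.*

*Proof.* We have $u\in N[z_0]$. Suppose that $u\in N[z_i]$. If $u=z_i$, then $u\sim z_{i+1}$. If $f(u)<f(z_i)$, then (P) at $z_i$ gives $u\in N[z_{i+1}]$. Otherwise $f(z_{i+1})<f(u)$, so $d(q,z_{i+1})=2$. Lemma 3(b) then applies to any shortest path from $q$ to $z_{i+1}$ and gives $u\sim z_{i+1}$. ∎

An *outer edge* is a pair $(a,z)$ with $a\sim z$, $d(q,a)=2$, and $d(q,z)=3$. It is *decreasing* if $f(z)<f(a)$. For $d(q,z)=3$, define
$$A(z)=\{a\in N(z):d(q,a)=2\},$$
$$S(z)=\{s\in V: d(a,s)=d(q,s)-2\text{ for some }a\in A(z)\}.$$
These sets do not depend on $f$.

**Lemma 5.** *If $(a,z)$ is a decreasing outer edge, then $q\ne t$ and*
$$\{t\}\cup W(a,z)\subseteq S(z)\subseteq W(q,u).$$

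*Proof.* By (M), $f$ strictly decreases along every shortest path $(q,x,a,z)$. By Lemma 3(b), $(q,u,a,z)$ is such a path. In particular, $q,u\ne t$ and $f(z)<f(u)$. Lemma 3(b) at $u$ shows that $(q,u,u^+,z)$ is a shortest path too, so $u^+\in A(z)$. Two applications of Lemma 3(c) give $d(u^+,t)=d(q,t)-2$. Thus $t\in S(z)$.

For $s\in W(a,z)$, take an injective peakless function with minimizer $s$. By Lemma 3(a), the edge $(a,z)$ is decreasing for this function. The previous paragraph then gives $s\in S(z)$.

For the last inclusion, it suffices to show that $u$ is adjacent to every $a'\in A(z)$. Take a shortest path $(q,x',a',z)$. If $f(x')<f(a')$, then (M) gives $f(x')<f(z)<f(u)$, contrary to the choice of $u$. So $f(a')<f(x')$, and Lemma 3(b) gives $u\sim a'$. ∎

We now describe a procedure $\mathrm{Scan}(q,C,M)$ with a parameter $k>1$. It requires that $t\in C$, that $|C|\ge2$, and that $q$ is $M$-light for $C$. Apart from the random order in Step 2, all its choices follow a fixed rule.

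1. Set $R=C$. While some outer edge $(a,z)$ has $|R\cap W(a,z)|>M/k$, *mark* it, call $R\cap W(a,z)$ its *class*, and remove this class from $R$. This needs no queries.
2. Query $q$, set $v=q$, and initialize the *pool* $P=N(q)$. Visit the nodes $y\in N(q)$ in uniformly random order. Skip $y$ if $y\notin P$, and query it otherwise. If this query gives $f(y)<f(v)$, set $v=y$, compute $(z,Z)=\mathrm{Probe}(v)$, and replace $P$ by $P\cap N[z]$.
3. If $v=q$, return $\{q\}$. Otherwise, return the last set $Z$, with the last node $z$ as *successor*.

The subroutine $\mathrm{Probe}(v)$ has two parts.

- *Test.* For each marked edge $(a,z)$ whose class is contained in $W(q,v)$, query $a$ and $z$. If the edge is decreasing, end the whole scan and return $C\cap S(z)$ without a successor.
- *Walk.* Set $z=v$ and $Z=R\cap W(q,v)$. While some $y\in N(z)$ has $|Z\cap W(z,y)|>M/k$, query $y$. If $f(y)>f(z)$, remove $W(z,y)$ from $Z$. Otherwise, remove $W(y,z)$ from $Z$ and then set $z=y$. When the loop ends, output $(z,Z)$.

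**Lemma 6.** *A scan returns a subset of $C$ that contains $t$ and has size at most $M$. A successor, if there is one, is $M/k$-light for this subset. The probes of a scan make at most $4k(1+\ln\Delta)$ queries in expectation.*

*Proof.* After Step 1, every outer edge $(a,z)$ has $|R\cap W(a,z)|\le M/k$. Since $Z\subseteq R$, a walk never moves to distance $3$ from $q$. By Lemma 4, $u$ is never removed from the pool. We distinguish three cases, which do not depend on the random order.

*Case I: $q=t$.* No probe is made, and the scan returns $\{q\}$. Recall that $M\ge1$.

*Case II: some marked edge is decreasing.* By Lemma 5, its class lies in $W(q,u)$. So a test ends the scan, at the latest during $\mathrm{Probe}(u)$. By Lemma 5 again, the returned set contains $t$ and lies in $C\cap W(q,u)$, which has size at most $M$.

*Case III: $q\neq t$ and no marked edge is decreasing.* Then $t\in R$ by Lemma 3(a). The last probe is $\mathrm{Probe}(u)$, and its output $(z^*,Z^*)$ does not depend on the random order. Its initial set $R\cap W(q,u)$ has size at most $M$ and contains $t$ by Lemma 3(c). The walk never removes $t$, by Lemma 3(a). It stops only when its current node is $M/k$-light for its current set.

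Next we bound the cost of one probe. The classes are disjoint subsets of $C$, each larger than $M/k$. Hence at most $k$ of them lie in $W(q,v)$, and the test makes at most $2k$ queries. For the walk, consider
$$\sum_{s\in Z}\big(d(z,s)-d(q,s)+3\big).$$
This sum starts at $2|Z|\le2M$, and each term is at least $1$ because $d(q,z)\le2$. An iteration that keeps $z$ deletes more than $M/k$ terms. An iteration that moves $z$ deletes all terms that would grow and decreases more than $M/k$ others by one. So the walk also makes at most $2k$ queries.

Finally, suppose that $m$ unvisited pool nodes have value below $f(v)$. The pool is unchanged until one of them is visited, and that node is uniform among them. If it is the $(j+1)$-st smallest, at most $j$ such nodes remain afterwards. The harmonic numbers satisfy $H_0=0$ and $H_m=1+\frac1m\sum_{j<m}H_j$. By induction, the expected number of further probes is at most $H_m\le1+\ln\Delta$. ∎

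*Proof of Theorem 2.* Run the algorithm of Theorem 1, replacing each neighborhood round by $\mathrm{Scan}(q,C,|C|/k)$. The returned set becomes the new $C$. If a scan with parameter $M$ returns a successor $z$ and the new set has $|C|\ge2$, continue immediately with $\mathrm{Scan}(z,C,M/k)$. Correctness follows from Lemma 6.

The set $C$ never grows, so the comparison rounds make at most $2k\ln n$ queries. The first scan has $M\le n/k$. The parameter $M$ drops by a factor of at least $k$ from each scan to the next, and it is always at least $1$. Hence there are at most $\log_k n$ scans.

For a scan at $q$, let $c$ be the number of neighbors of $q$ queried before it starts. Let $c'$ be the corresponding number for the next scan, with $c'=\Delta$ if there is none. Define the *charge* of the scan as its number of queries plus $(c-c')/2$. By telescoping, the total number of queries in scans is at most the total charge plus $\Delta/2$.

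Condition on the history before a scan. Let $Y$ be the set of unqueried neighbors of $q$, so $|Y|\le\Delta-c$. Let $p$ count the new queries to pool nodes made directly in Step 2, outside probes. We claim that
$$\mathbb E[p-c'/2]\le|Y|/2+1.\tag{2}$$

In Case I, the scan is the last one, so $p\le|Y|\le\Delta=c'$.

In Case II, a node $y\in Y\setminus\{u\}$ contributes to $p$ only if it precedes $u$ in the random order. This has probability $1/2$. The node $u$ contributes at most $1$.

In Case III, either the next scan is at the fixed node $z^*$ or there is no next scan. Either way, $c'$ is at least the number of queried neighbors of $z^*$. So each node of $Y\cap N(z^*)$ contributes at most $1/2$ to $p-c'/2$, and $z^*$ contributes at most $1$. A node of $Y\setminus N[z^*]$ differs from $u$ and is outside the pool after $\mathrm{Probe}(u)$. It contributes only if it precedes $u$, again with probability $1/2$. This proves (2).

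Adding the query to $q$, the probes, and $c/2$, the conditional expected charge is at most $\Delta/2+2+4k(1+\ln\Delta)$. The expected total number of queries is therefore at most
$$\Big(\frac\Delta2+2+4k(1+\ln\Delta)\Big)\log_k n+2k\ln n+\frac\Delta2 .$$
Taking $k=\Delta/\ln^2\Delta>1$ completes the proof. ∎

We next show that both leading constants are optimal. We use the complete trees of [1, 10]. The deterministic part below is essentially the bound of [10], and one counting argument gives it together with the randomized part.

**Theorem 3.** *Let $\Delta\ge3$, $n\ge2\Delta$, and $h=\lfloor\log_{\Delta-1}(n/2)\rfloor$. There is a tree with $n$ nodes and degrees at most $\Delta$ on which minimizing peakless functions requires, in the worst case, $(\Delta-2)h$ queries deterministically and $(\Delta-2)h/2$ expected queries with zero error.*

*Proof.* Let $b=\Delta-1$. The complete $b$-ary tree of height $h$ has at most $2b^h\le n$ nodes. Attach the remaining nodes to its root as a path. For each of the $b^h$ original leaves $t$, the function $f_t=d(\cdot,t)$ is peakless. Let $t_i$ be the ancestor of $t$ at depth $i$, with $t_h=t$.

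Fix a deterministic algorithm that is correct on all $f_t$, and append a free query to its output. Let $L_i(t)$ be the number of siblings of $t_i$ whose subtrees receive a query before the subtree of $t_i$ does. The subtrees counted for $i=1,\dots,h$ are pairwise disjoint and avoid $t$. Hence the algorithm pays for at least $\sum_iL_i(t)$ queries on $f_t$.

The map $t\mapsto(L_1(t),\dots,L_h(t))$ is injective. Indeed, for $t\ne t'$, let $i$ be the first index with $t_i\ne t'_i$. The functions $f_t$ and $f_{t'}$ agree outside the subtrees of $t_i$ and $t'_i$. So the two runs agree until they first query one of these subtrees, say that of $t_i$. Then $L_i(t')>L_i(t)$.

The map is thus a bijection onto $\{0,\dots,b-1\}^h$. The maximum of $\sum_iL_i(t)$ is $(b-1)h$, and its average is $(b-1)h/2$. For a zero-error algorithm, apply the latter bound to each outcome of its random choices and take expectations. ∎

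### 3.4 Query Complexity of Graph Search

Dereniowski et al. [4] solve graph search with $O(\Delta\log n)$ edge queries. We show that this is optimal. Consequently, Theorem 1 cannot be obtained by substituting a better general search algorithm into the reduction of [10].

**Theorem 4.** *There are constants $\gamma>0$ and $\Delta_0$ such that the following holds for all $\Delta\ge\Delta_0$ and $n\ge\Delta^4$. On some graph with at most $n$ nodes and degrees at most $\Delta$, every deterministic search algorithm needs at least $\gamma\Delta\ln n$ edge queries against an oracle that breaks ties adversarially.*

We build a gadget with $k^2$ exits in which finding the correct exit takes $\Omega(k\log k)$ queries. Its *hub* consists of the pairs $(i,j)$ of distinct elements of $\{0,\dots,k\}$. The *group* $B_i$ consists of the $k$ pairs with first entry $i$. We join $(i,j)$ to every node of $B_j$, which gives the underlying graph of a Kautz digraph. Its degrees are at most $2k$.

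A *transversal* contains exactly one node of each group. Every hub node has a neighbor in every transversal. Let $T=\lfloor\frac14k\ln k\rfloor$. Call a set $X$ of hub nodes *sparse* if $|X|\le T$ and $|X\cap B_i|\le k/2$ for all $i$.

**Lemma 7.** *For all large $k$, there is a list of $k^2$ transversals such that every hub node lies in at most $2k$ of them, and every sparse set is disjoint from at least $T+2$ of them.*

*Proof.* Choose the transversals independently and uniformly. Since $1-x\ge e^{-2x}$ on $[0,\frac12]$, one transversal avoids a given sparse set $X$ with probability
$$\prod_i\big(1-|X\cap B_i|/k\big)\ge e^{-2T/k}\ge k^{-1/2}.$$
By Chernoff's bound, the probability that fewer than $k^{3/2}/2$ of them avoid $X$ is at most $e^{-k^{3/2}/8}$. There are at most $(k^2+k+1)^T=e^{O(k\ln^2k)}$ sparse sets. Also, a given hub node lies in more than $2k$ transversals with probability at most $e^{-k/3}$. For large $k$, we have $k^{3/2}/2\ge T+2$, and a union bound proves the lemma. ∎

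*Proof of Theorem 4.* Let $k=\lfloor(\Delta-1)/4\rfloor$. For each transversal in Lemma 7, add a *terminal* $\tau$, and denote that transversal by $D_\tau$. Join $\tau$ to each node of $D_\tau$ by a path of length two with a new middle node. This completes the gadget, which has at most $2k^3$ nodes.

A hub node has distance $2$ from $\tau$ if it is in $D_\tau$, and distance $3$ otherwise. Consequently, each path $(v,w,\tau')$ from the hub to another terminal $\tau'\ne\tau$ satisfies
$$d(v,\tau)\le3\le d(w,\tau)\le4\le d(\tau',\tau).\tag{3}$$

Let $\Gamma_0$ be a single node. Obtain $\Gamma_h$ from the gadget by joining each terminal by a bridge to its own copy of $\Gamma_{h-1}$. The bridge ends at a hub node of the top gadget of the copy, or at its only node. The degrees of $\Gamma_h$ are at most $4k+1\le\Delta$. Its size $n_h$ satisfies $n_h\le2k^3+k^2n_{h-1}$, so $n_h\le k^{4h}$.

We show by induction that $\Gamma_h$ requires $hT$ queries. The case $h=0$ is trivial. We may assume that no edge is queried twice. The oracle starts with $X=\emptyset$ and calls a group *crowded* if it contains at least $k/4$ nodes of $X$. It answers the first $T$ queries as follows, where the hub is that of the top gadget.

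- Write a hub edge as $\{(i,j),(j,l)\}$. If $B_j$ is not crowded, add $(j,l)$ to $X$ and answer $(i,j)$. Otherwise, add $(i,j)$ to $X$ and answer $(j,l)$.
- Any other edge belongs to the paths, the bridge, or the copy of exactly one terminal. *Discard* that terminal and answer an endpoint nearest to the hub.

At most $4T/k\le\ln k$ groups become crowded. A group $B_i$ receives at most $k/4+1$ nodes through the first alternative for hub edges. Through the second, it receives only nodes $(i,j)$ with $B_j$ crowded, hence at most $\ln k$ nodes. Thus $X$ stays sparse for large $k$. At most $T$ terminals are discarded. By Lemma 7, at least two terminals $\tau$ *survive*, meaning that they are not discarded and $D_\tau\cap X=\emptyset$.

All answers are valid for every target $s$ in the copy at a surviving terminal $\tau$. Indeed, all queried endpoints $v$ lie outside this copy, so $d(v,s)=d(v,\tau)+d(\tau,s)$. On a hub edge, the rejected endpoint is in $X$ and has distance $3$ from $\tau$, while the answer has distance at most $3$. On the paths of another terminal $\tau'$, validity follows from (3). On the bridge and in the copy of $\tau'$, it holds because all paths to $s$ and to the hub pass through $\tau'$.

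So the algorithm cannot finish during the first $T$ queries. The oracle then selects a surviving terminal, whose copy is still untouched. It answers later queries outside that copy by an endpoint nearest to the copy, and uses the strategy for $\Gamma_{h-1}$ inside it. This forces $(h-1)T$ further queries.

Finally, take $h=\lfloor\frac14\log_kn\rfloor$. Since $n\ge k^4$, we have $h\ge\frac18\log_kn$. Hence $hT=\Omega(k\ln n)=\Omega(\Delta\ln n)$. ∎

## 4 Related Work

Our results draw on two lines of research: convexity on graphs and adaptive search.

*Discrete convex functions.* Chepoi [2] developed the structure theory of peakless functions on graphs, on which Section 3.1 builds. The closest work is that of Sandrock et al. [10], who posed the query problem and used the comparison rule in Lemma 3(a). Lemma 3(c) is an analogue of the geodesic property of steepest descent for L-convex functions, studied by Murota and Shioura [9] on the integer lattice and by Hirai [8] on graph structures. Those results count descent steps. We combine descent with medians in order to count function evaluations.

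*Graph search and query learning.* The median technique is due to Emamjomeh-Zadeh et al. [5]. They also gave an $O(\Delta\log_\Delta n)$ bound for edge queries on trees, matching the lower bound of Ben-Asher and Farchi [1]. Theorem 4 shows that this bound does not extend to general graphs. Dereniowski et al. [3] proved lower bounds on random graphs by exhibiting targets that are equally far from all queried nodes. Our construction also exploits ties, but its oracle resolves them adaptively. The form of Corollary 1 parallels the Moshkov–Hegedűs bound for membership queries in terms of the extended teaching dimension [7].

## 5 Future Work

The leading constants are determined only as $\Delta\to\infty$. The exact coefficient of $\log n$ for a fixed degree $\Delta\ge3$ is left open. It is also unclear whether the term $\ln(2\ln\lambda)$ in Theorem 1 can be removed.

Corollary 1 locates $Q(G)$ within a factor of $2\log_\lambda|U|$, but it gives no efficient way to compute $\lambda$. One may ask how well an optimal strategy for a given graph can be approximated in polynomial time.

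Theorem 4 concerns deterministic algorithms. We do not know whether it extends to randomized search when the target and all ties are fixed in advance.

## 6 Conclusion

For $\Delta\ge3$ and $n\ge2\Delta$, the worst-case query complexity of minimizing peakless functions is $\Theta(\Delta\log_\Delta n)$. When $\Delta$ and $\log_\Delta n$ both grow, the leading constant is $1$ for deterministic algorithms and $\frac12$ for zero-error algorithms. In the same regime, deterministic graph search with edge queries and adversarial ties is harder in the worst case by a factor of order $\log\Delta$.
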